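\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\pl}{\sum_{\mathrm{pl}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Convergence Proof for Minimax Optimization\\ with Expectation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
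\maketitle

\begin{abstract}
Yang, Li and Lan proved that two stochastic primal-dual methods solve non-smooth convex-concave minimax problems with expectation constraints at the rate $\cO(1/\sqrt N)$, even when the domains are unbounded. We give a short, self-contained proof of this result. In both methods, the rescaled dual iterate is a queue fed by the sampled constraint values. The constraint violation can be read off from this queue, and one drift inequality controls both the queue and the objective gap. The argument uses no Lagrangian gap function, three-point lemma, auxiliary iterates or Gr\"onwall recursion. The assumptions, step-sizes and outputs are unchanged, reference points may still depend on the trajectory, and the constants improve.
\end{abstract}

\section{Introduction}
A constraint that is known only through samples cannot be enforced by projection. Stochastic primal-dual methods instead attach a multiplier to it and learn the multiplier together with the decision. Yang, Li and Lan \cite{YLL} developed this approach for the problem
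\begin{equation}\label{prob}
\begin{split}
\min_{x\in\cX}\max_{y\in\cY}\ \ &F(x,y)=\EE_\omega[f(x,y,\omega)]\\
\text{s.t.}\ \ &H(x)=\EE_\xi[h(x,\xi)]\le 0,\qquad G(y)=\EE_\zeta[g(y,\zeta)]\le 0.
\end{split}
\end{equation}
The sets $\cX\subset\RR^{d_x}$ and $\cY\subset\RR^{d_y}$ are nonempty, closed and convex, $F$ is convex-concave, and the maps $H:\cX\to\RR^{m_1}$ and $G:\cY\to\RR^{m_2}$ have convex components. The feasible sets are $\widetilde\cX=\{x\in\cX: H(x)\le0\}$ and $\widetilde\cY=\{y\in\cY: G(y)\le0\}$.

The main theorem of \cite{YLL} concerns the Basic Constrained Stochastic Primal-Dual method (Basic-CSPD). After $N$ iterations, its output has expected feasibility residual $\cO(1/\sqrt N)$, and expected objective gap $\cO(1/\sqrt N)$ against any feasible, possibly random, reference point. A second theorem gives the same rates for a variant, Adp-CSPD, that does not need to know $N$.

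The difficulty is a feedback loop. The primal subgradients grow with the multipliers, the multipliers grow with the constraint values, and neither is bounded in advance. In \cite{YLL}, the first theorem rests on twelve auxiliary statements, and the second needs three more. We derive the first from two short lemmas and one proposition. The second follows from the same two lemmas.

\subsection{Motivating Applications}
The applications in \cite{YLL} include robust pricing, optimization with misspecified parameters, and zero-sum games with budgets. The last example shows which features a proof has to accommodate. An affine expected cost is in general unbounded on an unbounded strategy set, so the values of $H$ and $G$ cannot be assumed bounded. Moreover, a computed strategy is judged against the opponent's best response, which depends on all the samples. Reference points must therefore be allowed to be random.

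\subsection{Related Work}
\begin{enumerate}
\item \textbf{Primal-Dual Methods with Unbounded Multipliers.}
The proof in \cite{YLL} estimates a Lagrangian gap at an arbitrary primal-dual reference point. It handles random primal references by auxiliary iterates, as in \cite{NJLS}, bounds the multipliers by a Gr\"onwall lemma from Boob, Deng and Lan \cite{BDL}, and recovers feasibility from a random dual reference point. Boob, Deng and Khalafi \cite{BDK} treat more general constraints by extrapolation methods on compact domains. For minimization, Madavan and Bose \cite{MB}, following Xu \cite{Xu}, bound the multipliers of a closely related method under a small-step condition. Our Proposition~\ref{prop:dual} is a bound of the same kind. Their theorem assumes uniformly bounded second moments of the constraint values, and it controls the expectation of each constraint rather than that of its positive part.

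\item \textbf{Virtual Queues.}
The closest antecedent of our argument is Neely's analysis of the drift-plus-penalty method \cite{Neely}. He bounds the cumulative violation by a queue, and then uses a Lagrange multiplier to obtain a quadratic inequality for that queue. Inequality \eqref{eq:queue} and the proof of Lemma~\ref{lem:three}(a) are his ideas. He considers minimization with exactly solved subproblems and bounded second moments of the constraint values. Yu, Neely and Wei \cite{YNW} combine queues with gradient steps, on a bounded domain and under Slater's condition.

\item \textbf{Anchored Methods.}
Pulling the iterates toward a fixed point produces a negative term that can cancel the growth of the subgradients. This cancellation is used in \cite{MJY} and in the original analysis of Adp-CSPD, and we reuse it in Section~\ref{sec:adp}. It also underlies the work of Jacobsen and Cutkosky \cite{JC} and the short proofs of Neu and Okolo \cite{NO} and of Alacaoglu, Malitsky and Wright \cite{AMW}. Those proofs need the anchor, so they do not cover Basic-CSPD. Our primal estimate \eqref{eq:primal} is the regret bound of Zinkevich \cite{Zinkevich}, in the stabilized form of \cite{Fang}.
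\end{enumerate}

\subsection{Contributions and Outline}
The devices we use are elementary and individually known. The contribution is an arrangement of them that makes most of the earlier analysis unnecessary.
\begin{enumerate}
\item[(i)] We write the dual updates of both algorithms as the same queue recursion. Feasibility then comes from summing the recursion, and the drift of the queue comes from the identity $v_+^\top v=\|v_+\|^2$. Dual reference points and the Lagrangian gap function disappear, and one drift inequality serves both algorithms.
\item[(ii)] We replace three step-by-step estimates by one estimate each. A random reference point is paired once with the \emph{summed} gradient noise, as \cite{YLL} does for the dual noise following \cite{ZL}. The multipliers are bounded by solving $M\le\Lambda^2/2+M/2$. The shift from $x_t$ to $x_{t+1}$ is paid for once, through $x_N-x_0$.
\item[(iii)] Our bounds imply the explicit bounds of \cite{YLL}. For Basic-CSPD, the feasibility bound grows with the square root of the constant $R$ of \cite{YLL}, instead of linearly in $R$.
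\end{enumerate}

\textbf{Notation:} Inequalities between vectors and the positive part $v_+$ are componentwise. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\Pi_{\cX}$ for the projection onto $\cX$. The sum $\sum_{t<K}$ runs over $t=0,\dots,K-1$.

\textbf{Paper Organization:} Section~\ref{sec:prelim} lists the assumptions. Sections~\ref{sec:basic} and~\ref{sec:adp} state the results for Basic-CSPD and Adp-CSPD. The proof of the main theorem is in Appendix~\ref{app:basic}, and that of its adaptive version is in Appendix~\ref{app:adp}.

\section{Primal-Dual Formulation and Sampling Oracle}\label{sec:prelim}
The hypotheses of this section are those of \cite{YLL} and hold throughout. Let
\[
\cL(x,y,\gamma,\lambda)=F(x,y)+\gamma^\top H(x)-\lambda^\top G(y)
\quad\text{on }\ \cX\times\cY\times\RR_+^{m_1}\times\RR_+^{m_2}.
\]
We assume that $\cL$ has a saddle point $(x^*,y^*,\gamma^*,\lambda^*)$, meaning that on this whole domain
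\[
\cL(x,y^*,\gamma^*,\lambda)\ge\cL(x^*,y^*,\gamma^*,\lambda^*)\ge\cL(x^*,y,\gamma,\lambda^*).
\]
Sending a coordinate of $\gamma$ or $\lambda$ to infinity shows that $(x^*,y^*)\in\widetilde\cX\times\widetilde\cY$. Taking $\gamma=0$ and $\lambda=0$ gives the only other consequence we need:
\begin{equation}\label{eq:mult}
F(x,y^*)-F(x^*,y)\ge-H(x)^\top\gamma^*-G(y)^\top\lambda^*\qquad\text{for all }x\in\cX,\ y\in\cY.
\end{equation}

\textbf{Evaluation metrics:} A \emph{reference pair} is a square-integrable random pair $(x,y)$ with values in $\widetilde\cX\times\widetilde\cY$. It may depend on the entire run of the algorithm. We assess an output $(\bar x,\bar y)$ by the residuals $\|H(\bar x)_+\|$ and $\|G(\bar y)_+\|$, and by $F(\bar x,y)-F(x,\bar y)$. The last quantity is the objective optimality gap when $(x,y)=(x^*,y^*)$, and its supremum over $\widetilde\cX\times\widetilde\cY$ is the duality gap. The size of a reference pair is measured by
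\[
r(x)=\EE\|x-x_0\|^2+\EE\|x-\EE x\|^2,\qquad r(y)=\EE\|y-y_0\|^2+\EE\|y-\EE y\|^2,
\]
where $(x_0,y_0)$ is the starting point.

The sampling oracle returns constraint values and subgradients. Each query uses a fresh independent sample. The constants below are positive, and the conditions hold for all $x\in\cX$ and $y\in\cY$.

\begin{assumption}\label{as:f}
$F$ is $C_f$-Lipschitz in each argument. The mean of $\widetilde\nabla_xf(x,y,\omega)$ is a subgradient of $F(\cdot,y)$ at $x$, and the mean of $\widetilde\nabla_yf(x,y,\omega)$ is a supergradient of $F(x,\cdot)$ at $y$. Moreover, $\EE\|\widetilde\nabla_xf(x,y,\omega)\|^2\le C_f^2$ and $\EE\|\widetilde\nabla_yf(x,y,\omega)\|^2\le C_f^2$.
\end{assumption}

\begin{assumption}\label{as:h}
$H$ is $C_h$-Lipschitz. The mean of the $i$-th column of $\widetilde\nabla h(x,\xi)\in\RR^{d_x\times m_1}$ is a subgradient of $H_i$ at $x$, and
\[
\EE\|\widetilde\nabla h(x,\xi)\|^2\le C_h^2,\qquad \EE[h(x,\xi)]=H(x),\qquad \EE\|h(x,\xi)-H(x)\|^2\le\sigma_h^2.
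\]
The same conditions hold for $G$ and $g$, with constants $C_g$ and $\sigma_g$.
\end{assumption}

\section{Basic Primal-Dual Algorithm}\label{sec:basic}
Basic-CSPD \cite[Algorithm 1]{YLL} starts from a given point $(x_0,y_0,\gamma_0,\lambda_0)\in\cX\times\cY\times\RR_+^{m_1}\times\RR_+^{m_2}$. In iteration $t=0,\dots,N-1$, it samples $h_t=h(x_t,\xi_t^1)$ and $g_t=g(y_t,\zeta_t^1)$ and sets
\[
\gamma_{t+1}=(\gamma_t+h_t/\beta_t)_+,\qquad \lambda_{t+1}=(\lambda_t+g_t/\alpha_t)_+.
\]
With new samples, it then computes
\begin{align*}
d_t&=\widetilde\nabla_xf(x_t,y_t,\omega_t^1)+\widetilde\nabla h(x_t,\xi_t^2)\gamma_{t+1},& x_{t+1}&=\Pi_{\cX}(x_t-d_t/\eta_t),\\
d'_t&=-\widetilde\nabla_yf(x_t,y_t,\omega_t^2)+\widetilde\nabla g(y_t,\zeta_t^2)\lambda_{t+1},& y_{t+1}&=\Pi_{\cY}(y_t-d'_t/\kappa_t).
\end{align*}
The output is $\bar x_N=\frac1N\sum_{t=1}^Nx_t$ and $\bar y_N=\frac1N\sum_{t=1}^Ny_t$. The step-sizes are
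\begin{equation}\label{eq:steps}
\beta_t=\alpha_t=4\sqrt N,\qquad \eta_t=4C_h^2\sqrt N,\qquad \kappa_t=4C_g^2\sqrt N.
\end{equation}

The two players are symmetric. Every statement about the $x$-player has a \emph{mirror image}, obtained by replacing the loss $F(\cdot,y_t)$ with $-F(x_t,\cdot)$ and
\[
(x,\cX,\gamma,h,H,d,C_h,\sigma_h,\eta,\beta)\quad\text{with}\quad(y,\cY,\lambda,g,G,d',C_g,\sigma_g,\kappa,\alpha).
\]
We write $\pl$ for the sum over the two players, that is, for an expression plus its mirror image. For example, $\pl\beta_K\|\gamma_K\|^2=\beta_K\|\gamma_K\|^2+\alpha_K\|\lambda_K\|^2$.

\subsection{Convergence Analysis}
To treat both algorithms at once, let $\beta_t$ and $\eta_t$ be deterministic, positive and nondecreasing, with increments $\tau_t=\beta_{t+1}-\beta_t$ and $\rho_t=\eta_{t+1}-\eta_t$. With $h_t$ and $d_t$ as above, consider the recursion
\begin{equation}\label{eq:rec}
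\beta_{t+1}\gamma_{t+1}=(\beta_t\gamma_t+h_t)_+,\qquad
x_{t+1}=\Pi_{\cX}\Big(\frac{\eta_tx_t+\rho_tx_0-d_t}{\eta_{t+1}}\Big),
\end{equation}
together with its mirror image. Basic-CSPD is the case $\tau_t=\rho_t=0$.

By induction on $t$, all iterates are square-integrable. The errors $\delta_t=h_t-H(x_t)$ are martingale differences with $\EE\|\delta_t\|^2\le\sigma_h^2$. Since $\xi_t^2$ is independent of $(x_t,\gamma_{t+1})$,
\begin{equation}\label{eq:d}
\EE\|d_t\|^2\le2C_f^2+2C_h^2\,\EE\|\gamma_{t+1}\|^2.
\end{equation}
The first equation in \eqref{eq:rec} says that $\beta_t\gamma_t$ is a queue with net arrivals $h_t$. In particular $h_t\le\beta_{t+1}\gamma_{t+1}-\beta_t\gamma_t$. Summing and using $\gamma_0\ge0$, we get
\begin{equation}\label{eq:queue}
\sum_{t<K}H(x_t)\le\beta_K\gamma_K-\sum_{t<K}\delta_t.
\end{equation}
The drift inequality below bounds the queue and the objective gap together. Its proof is in Appendix~\ref{app:drift}.

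\begin{lemma}\label{lem:drift}
Under \eqref{eq:rec}, every reference pair $(x,y)$ and every $1\le K\le N$ satisfy
\begin{equation}\label{eq:drift}
\EE\sum_{t<K}\big[F(x_t,y)-F(x,y_t)\big]+\pl\frac{\beta_K}2\EE\|\gamma_K\|^2\le\pl\Big(\frac{\eta_K}2r(x)+W_K\Big),
\end{equation}
where
\[
W_K=\frac{\beta_0}2\|\gamma_0\|^2+\sum_{t<K}\Big(\frac{\sigma_h^2}{2\beta_t}+\frac{\EE\|d_t\|^2}{\eta_t}-\frac{\tau_t}2\EE\|\gamma_{t+1}\|^2\Big).
\]
\end{lemma}

Inequalities \eqref{eq:queue} and \eqref{eq:drift} give one estimate for each quantity of interest; see Appendix~\ref{app:three}. The term $S$ accounts for the output averaging over $t=1,\dots,N$ rather than $t=0,\dots,N-1$.

\begin{lemma}\label{lem:three}
Let $S=\sum_{t<N}\EE\|d_t\|/\eta_t$. In the setting of Lemma~\ref{lem:drift}:
\begin{enumerate}
\item[(a)] $\displaystyle\pl\beta_K\,\EE\Big[\frac12\|\gamma_K\|^2-\|\gamma^*\|\|\gamma_K\|\Big]\le\pl\Big(\frac{\eta_K}2\|x_0-x^*\|^2+W_K\Big)$;
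\item[(b)] $\displaystyle N\,\EE\big[F(\bar x_N,y)-F(x,\bar y_N)\big]\le\pl\Big(\frac{\eta_N}2r(x)+W_N+C_fS\Big)$;
\item[(c)] $N\,\EE\|H(\bar x_N)_+\|\le\beta_N\EE\|\gamma_N\|+\sqrt N\sigma_h+C_hS$, and the mirror image holds for $G(\bar y_N)$.
\end{enumerate}
\end{lemma}

\subsubsection{Second Moments of the Dual Iterates}
Under the step-sizes \eqref{eq:steps}, the largest second moment of the multipliers appears on both sides of Lemma~\ref{lem:three}(a), with a smaller coefficient on the right. This closes the feedback loop, as shown in Appendix~\ref{app:dual}. Define $\Lambda>0$, independently of $N$, by
\begin{equation}\label{eq:Lambda}
\Lambda^2=\pl\Big(8\|\gamma^*\|^2+4\|\gamma_0\|^2+4C_h^2\|x_0-x^*\|^2+\frac{\sigma_h^2}4+\frac{C_f^2}{C_h^2}\Big).
\end{equation}

\begin{proposition}\label{prop:dual}
Basic-CSPD with step-sizes \eqref{eq:steps} satisfies $\EE\|\gamma_K\|^2+\EE\|\lambda_K\|^2\le\Lambda^2$ for $1\le K\le N$.
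\end{proposition}

\subsubsection{Rates for the Objective Gap, Duality Gap, and Feasibility Residuals}
Substituting this bound into parts (b) and (c) of Lemma~\ref{lem:three} gives the main theorem.

\begin{theorem}\label{thm:basic}
Let $N\ge1$, and run Basic-CSPD with step-sizes \eqref{eq:steps} under the hypotheses of Section~\ref{sec:prelim}. For every reference pair $(x,y)$,
\begin{align}
\EE\big[F(\bar x_N,y)-F(x,\bar y_N)\big]&\le\frac{2\Lambda^2+2C_h^2\,r(x)+2C_g^2\,r(y)}{\sqrt N},\label{eq:gap}\\
\EE\|H(\bar x_N)_+\|+\EE\|G(\bar y_N)_+\|&\le\frac{7\Lambda+\sigma_h+\sigma_g}{\sqrt N}.\label{eq:feas}
\end{align}
Consequently, with constants $C_1,C_2>0$ that do not depend on $N$,
\begin{equation}\label{eq:two}
-\frac{C_1}{\sqrt N}\le\EE\big[F(\bar x_N,y^*)-F(x^*,\bar y_N)\big]\le\frac{C_2}{\sqrt N}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:gap}
If in addition $\widetilde\cX$ and $\widetilde\cY$ are bounded, then a two-sided bound of the form \eqref{eq:two} holds for the expected duality gap $\EE\big[\max_{y\in\widetilde\cY}F(\bar x_N,y)-\min_{x\in\widetilde\cX}F(x,\bar y_N)\big]$.
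\end{corollary}

\begin{remark}
Theorem~\ref{thm:basic} implies the theorem of \cite[Section 3.1.2]{YLL} with its stated constants. After multiplication by $\sqrt N$, the gap bound and the feasibility bound given there are, respectively,
\[
2e^2R+\pl2C_h^2\big(\EE\|x-x_0\|^2+\EE\|x\|^2\big)\qquad\text{and}\qquad 2e^2R+\frac{35}4+\sigma_h+\sigma_g,
\]
each plus further nonnegative terms. Here
\[
R=\pl\Big(\frac{11C_f^2}{8C_h^2}+2\|\gamma_0-\gamma^*\|^2+\|\gamma^*\|\sigma_h+\frac{\sigma_h^2}8+\frac{19}8\|\gamma^*\|^2+2C_h^2\|x_0-x^*\|^2+4C_h^2\|x^*\|^2\Big).
\]
Since $\|\gamma_0\|^2\le2\|\gamma_0-\gamma^*\|^2+2\|\gamma^*\|^2$, a termwise comparison gives $\Lambda^2\le7R\le e^2R$. Also $r(x)\le\EE\|x-x_0\|^2+\EE\|x\|^2$ and $7\Lambda\le2\Lambda^2+49/8$. Hence \eqref{eq:gap} and \eqref{eq:feas} are at least as strong as the original bounds.
\end{remark}

\section{Primal-Dual Algorithm with Adaptive Step-sizes}\label{sec:adp}
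\subsection{Algorithm Adp-CSPD}
Adp-CSPD \cite[Algorithm 2]{YLL} starts from $x_0\in\cX$, $y_0\in\cY$, $\gamma_0=0$ and $\lambda_0=0$. Its step-sizes
\begin{equation}\label{eq:adpsteps}
\beta_t=C_h^2\sqrt{t+1},\qquad\alpha_t=C_g^2\sqrt{t+1},\qquad\eta_t=\kappa_t=16\sqrt{t+2}
\end{equation}
do not involve $N$. It samples and averages as Basic-CSPD does, but adds anchors weighted by the increments $\tau_t$ and $\rho_t$:
\begin{align*}
\gamma_{t+1}&=\argmax_{\gamma\ge0}\Big\{h_t^\top\gamma-\frac{\beta_t}2\|\gamma-\gamma_t\|^2-\frac{\tau_t}2\|\gamma\|^2\Big\},\\
x_{t+1}&=\argmin_{x\in\cX}\Big\{d_t^\top x+\frac{\eta_t}2\|x-x_t\|^2+\frac{\rho_t}2\|x-x_0\|^2\Big\}.
\end{align*}
The $y$-player uses the mirror image. Completing the squares turns these updates into exactly \eqref{eq:rec}, so Lemma~\ref{lem:three} applies.

\subsection{Rates for the Objective Gap, Duality Gap, and Feasibility Residuals}
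The negative term in $W_N$ now cancels the multipliers in \eqref{eq:d}, and Proposition~\ref{prop:dual} is not needed. The computation is in Appendix~\ref{app:adp}.

\begin{theorem}\label{thm:adp}
Run Adp-CSPD with step-sizes \eqref{eq:adpsteps} under the hypotheses of Section~\ref{sec:prelim}. For every $N\ge1$ and every reference pair $(x,y)$,
\[
\EE\big[F(\bar x_N,y)-F(x,\bar y_N)\big]\le\frac{\sqrt{N+2}}N\pl\Big(8r(x)+\frac{7C_f^2}{16}\Big)+\frac1{\sqrt N}\pl\frac{\sigma_h^2}{C_h^2}
\]
and
\begin{align*}
\EE\|H(\bar x_N)_+\|+\EE\|G(\bar y_N)_+\|\le{}&\frac{\sqrt{N+2}}N\pl\Big(\frac{9C_h^2}{16}(\|\gamma^*\|+1)^2+8\|x_0-x^*\|^2+\frac{3C_f^2}8\Big)\\
&+\frac1{\sqrt N}\pl\Big(\sigma_h+\frac{\sigma_h^2}{C_h^2}\Big).
\end{align*}
The two-sided bound \eqref{eq:two} and Corollary~\ref{cor:gap} also hold for this algorithm.
\end{theorem}

\begin{remark}
Each term above is at most the corresponding term in \cite[Section 4.3]{YLL}, where $11/16$ stands in place of $7/16$, $9/16$ and $3/8$. The feasibility bound displayed there omits a square on $\|\lambda^*\|+1$. Its proof yields the square, and we compare with that form.
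\end{remark}

\section{Conclusion}
The guarantees of \cite{YLL} follow from the queue inequality \eqref{eq:queue}, the drift inequality \eqref{eq:drift}, and the multiplier inequality \eqref{eq:mult}. The two algorithms differ only in how the second moments of the multipliers leave the error term. A small constant step lets them be absorbed, and an anchor cancels them.

\appendix
\section*{Appendix}

\section{Proof of Results in Section \ref{sec:basic}}\label{app:basic}

\subsection{Proof of Lemma \ref{lem:drift}}\label{app:drift}
Let $\bar d_t$ be the conditional mean of $d_t$ given the history up to and including the computation of $\gamma_{t+1}$ and $\lambda_{t+1}$. It is a subgradient of $F(\cdot,y_t)+\gamma_{t+1}^\top H(\cdot)$ at $x_t$. Since $\gamma_{t+1}^\top H(x)\le0$,
\begin{equation}\label{eq:subgrad}
F(x_t,y_t)-F(x,y_t)+\gamma_{t+1}^\top H(x_t)\le d_t^\top(x_t-x)+(\bar d_t-d_t)^\top(x_t-x).
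\end{equation}
We estimate the three inner products in turn.

\emph{The queue.} The identity $\|v_+\|^2=v_+^\top v$ and Young's inequality give
\begin{align*}
\beta_{t+1}\|\gamma_{t+1}\|^2&=\gamma_{t+1}^\top\big(\beta_t\gamma_t+\delta_t+H(x_t)\big)\\
&\le\frac{\beta_t}2\|\gamma_{t+1}\|^2+\frac{\beta_t}2\|\gamma_t+\delta_t/\beta_t\|^2+\gamma_{t+1}^\top H(x_t).
\end{align*}
As $\EE[\gamma_t^\top\delta_t]=0$, it follows that
\begin{equation}\label{eq:dualstep}
\EE\big[\gamma_{t+1}^\top H(x_t)\big]\ge\frac{\beta_{t+1}+\tau_t}2\EE\|\gamma_{t+1}\|^2-\frac{\beta_t}2\EE\|\gamma_t\|^2-\frac{\sigma_h^2}{2\beta_t}.
\end{equation}

\emph{The primal step.} The point projected in \eqref{eq:rec} is a convex combination of $x_t-d_t/\eta_t$ and $x_0$. The projection is nonexpansive and $\|\cdot\|^2$ is convex, so
\[
\eta_{t+1}\|x_{t+1}-x\|^2\le\eta_t\|x_t-d_t/\eta_t-x\|^2+\rho_t\|x_0-x\|^2.
\]
Expanding the middle square and telescoping gives, on every sample path,
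\begin{equation}\label{eq:primal}
\sum_{t<K}d_t^\top(x_t-x)\le\frac{\eta_K}2\|x_0-x\|^2+\sum_{t<K}\frac{\|d_t\|^2}{2\eta_t}.
\end{equation}

\emph{The noise.} The sum of martingale differences $Z=\sum_{t<K}(d_t-\bar d_t)$ satisfies $\EE Z=0$ and $\EE\|Z\|^2\le\sum_{t<K}\EE\|d_t\|^2$. Also $\EE[(\bar d_t-d_t)^\top x_t]=0$. By Young's inequality and $\eta_t\le\eta_K$,
\begin{equation}\label{eq:noise}
\EE\sum_{t<K}(\bar d_t-d_t)^\top(x_t-x)=\EE\big[Z^\top(x-\EE x)\big]\le\frac{\eta_K}2\EE\|x-\EE x\|^2+\sum_{t<K}\frac{\EE\|d_t\|^2}{2\eta_t}.
\end{equation}

Sum \eqref{eq:subgrad} over $t<K$, take expectations, and insert \eqref{eq:dualstep}--\eqref{eq:noise}. This gives
\[
\EE\sum_{t<K}\big[F(x_t,y_t)-F(x,y_t)\big]+\frac{\beta_K}2\EE\|\gamma_K\|^2\le\frac{\eta_K}2r(x)+W_K.
\]
In the mirror image, the bracket is $F(x_t,y)-F(x_t,y_t)$. Adding the two inequalities proves \eqref{eq:drift}. \qed

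\subsection{Proof of Lemma \ref{lem:three}}\label{app:three}
For (a), take $(x,y)=(x^*,y^*)$ in \eqref{eq:drift}, so that $r(x^*)=\|x_0-x^*\|^2$. By \eqref{eq:mult}, \eqref{eq:queue} and $\gamma^*\ge0$,
\[
\EE\sum_{t<K}\big[F(x_t,y^*)-F(x^*,y_t)\big]\ge-\pl\EE\sum_{t<K}H(x_t)^\top\gamma^*\ge-\pl\beta_K\|\gamma^*\|\,\EE\|\gamma_K\|.
\]
This proves (a).

For (b) and (c), consider first the averages $\hat x=\frac1N\sum_{t<N}x_t$ and $\hat y=\frac1N\sum_{t<N}y_t$. Jensen's inequality and \eqref{eq:drift} give
\[
N\,\EE\big[F(\hat x,y)-F(x,\hat y)\big]\le\pl\Big(\frac{\eta_N}2r(x)+W_N\Big).
\]
Jensen's inequality and \eqref{eq:queue} give $NH(\hat x)\le\beta_N\gamma_N-\sum_{t<N}\delta_t$. Now $u\le v$ implies $\|u_+\|\le\|v\|$, and $\EE\|\sum_{t<N}\delta_t\|^2\le N\sigma_h^2$. Therefore
\[
N\,\EE\|H(\hat x)_+\|\le\beta_N\EE\|\gamma_N\|+\sqrt N\sigma_h.
\]
Finally, nonexpansiveness in \eqref{eq:rec} gives $\eta_{t+1}\|x_{t+1}-x_0\|\le\eta_t\|x_t-x_0\|+\|d_t\|$, so
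\[
N\,\EE\|\bar x_N-\hat x\|=\EE\|x_N-x_0\|\le S.
\]
By Lipschitz continuity, passing from $(\hat x,\hat y)$ to $(\bar x_N,\bar y_N)$ adds at most $\pl C_fS$ to the gap bound and $C_hS$ to the residual bound. \qed

\subsection{Proof of Proposition \ref{prop:dual}}\label{app:dual}
Let $M=\max_{1\le K\le N}\pl\EE\|\gamma_K\|^2$, which is finite. By \eqref{eq:steps} and \eqref{eq:d}, for $K\le N$,
\begin{equation}\label{eq:W}
\frac1{\sqrt N}\pl W_K\le\pl\Big(2\|\gamma_0\|^2+\frac{\sigma_h^2}8+\frac{C_f^2}{2C_h^2}\Big)+\frac M2.
\end{equation}
Divide Lemma~\ref{lem:three}(a) by $\sqrt N$, and use $2a^2-4ab\ge a^2-4b^2$ with $a=\|\gamma_K\|$ and $b=\|\gamma^*\|$. Together with \eqref{eq:W} and \eqref{eq:Lambda}, this gives
\[
\pl\EE\|\gamma_K\|^2\le\pl\Big(4\|\gamma^*\|^2+2C_h^2\|x_0-x^*\|^2+\frac{W_K}{\sqrt N}\Big)\le\frac{\Lambda^2}2+\frac M2.
\]
Maximizing over $K$ yields $M\le\Lambda^2$. \qed

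\subsection{Proof of Theorem \ref{thm:basic}}\label{app:main}
Since $M\le\Lambda^2$, inequality \eqref{eq:W} gives $\pl W_N\le\sqrt N\Lambda^2$. By \eqref{eq:Lambda} we have $C_f\le C_h\Lambda$, so \eqref{eq:d} gives $\EE\|d_t\|\le2C_h\Lambda$. Hence, for each player,
\[
C_hS\le\tfrac12\sqrt N\Lambda\qquad\text{and}\qquad C_fS\le\tfrac12\sqrt N\Lambda^2.
\]
Lemma~\ref{lem:three}(b) now gives \eqref{eq:gap}. Lemma~\ref{lem:three}(c) gives \eqref{eq:feas}, because $\EE\|\gamma_N\|+\EE\|\lambda_N\|\le\sqrt2\Lambda$ and $4\sqrt2+1<7$.

The upper bound in \eqref{eq:two} is \eqref{eq:gap} at $(x^*,y^*)$. The lower bound follows from \eqref{eq:feas}, since \eqref{eq:mult} implies
\[
F(\bar x_N,y^*)-F(x^*,\bar y_N)\ge-\|\gamma^*\|\|H(\bar x_N)_+\|-\|\lambda^*\|\|G(\bar y_N)_+\|.
\]
\qed

\subsection{Proof of Corollary \ref{cor:gap}}\label{app:cor}
The duality gap is at least the objective optimality gap, which gives the lower bound. For the upper bound, note that $r(x)\le2\sup_{u\in\widetilde\cX}\|u-x_0\|^2$ for every reference pair, and similarly for $r(y)$. Apply \eqref{eq:gap} to the best responses to $\bar y_N$ and $\bar x_N$ within finite $\varepsilon$-nets of $\widetilde\cX$ and $\widetilde\cY$, with ties broken in a fixed order. These responses are measurable and attain the duality gap up to $2C_f\varepsilon$. Let $\varepsilon\to0$. \qed

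\section{Proof of Results in Section \ref{sec:adp}}\label{app:adp}
\subsection{Proof of Theorem \ref{thm:adp}}
The step-sizes \eqref{eq:adpsteps} satisfy
\[
\tau_t\ge\frac{C_h^2}{2\sqrt{t+2}}=\frac{8C_h^2}{\eta_t},\qquad
\sum_{t<N}\frac1{2\beta_t}\le\frac{\sqrt N}{C_h^2},\qquad
\sum_{t<N}\frac1{\eta_t}\le\frac{\sqrt N}8.
\]
Let $L\ge0$. Using $L\|d_t\|\le(L^2+\|d_t\|^2)/2$, inequality \eqref{eq:d} and $\gamma_0=0$, we obtain
\begin{equation}\label{eq:Wadp}
\begin{split}
W_N+LS&\le\sum_{t<N}\Big[\frac{\sigma_h^2}{2\beta_t}+\frac{3C_f^2+L^2/2}{\eta_t}+\Big(\frac{3C_h^2}{\eta_t}-\frac{\tau_t}2\Big)\EE\|\gamma_{t+1}\|^2\Big]\\
&\le\sqrt N\Big(\frac{\sigma_h^2}{C_h^2}+\frac{3C_f^2}8+\frac{L^2}{16}\Big).
\end{split}
\end{equation}
The gap bound follows from Lemma~\ref{lem:three}(b) and \eqref{eq:Wadp} with $L=C_f$.

For feasibility, expand $(\|\gamma_N\|-\|\gamma^*\|-1)^2\ge0$ to get
\[
\|\gamma_N\|\le\tfrac12(\|\gamma^*\|+1)^2+\tfrac12\|\gamma_N\|^2-\|\gamma^*\|\|\gamma_N\|.
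\]
Insert this into Lemma~\ref{lem:three}(c), sum over the players, and apply Lemma~\ref{lem:three}(a) with $K=N$:
\[
N\pl\EE\|H(\bar x_N)_+\|\le\pl\Big(\frac{\beta_N}2(\|\gamma^*\|+1)^2+\frac{\eta_N}2\|x_0-x^*\|^2+\sqrt N\sigma_h+W_N+C_hS\Big).
\]
The stated bound follows from \eqref{eq:Wadp} with $L=C_h$ and from $1\le(\|\gamma^*\|+1)^2$. Since $\sqrt{N+2}/N\le\sqrt{3/N}$, both bounds are $\cO(1/\sqrt N)$. The two-sided estimates then follow exactly as in Appendices~\ref{app:main} and~\ref{app:cor}. \qed

\end{document}
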